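# Limit Laws for Sequential Outlier Detection in Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinrichs, Bastian and Dette (2025) calibrate a sequential outlier test by showing that the largest residual of a one-sided trend estimator has the same extreme value limit as the largest error. Their theorem needs more than ten moments, and a rate condition that no bandwidth satisfies if the extreme value index $\gamma$ is below $-3/7$. We determine the limit of the same statistic for every $\gamma$. For $\gamma>0$, no moment, mixing rate or bandwidth rate is needed. For $\gamma<0$, we give a necessary and sufficient condition for the classical limit. At the boundary of this condition the limit is not an extreme value distribution, and beyond it the limit is Gumbel on a new scale. We also derive critical values that require no estimate of the extreme value parameters.

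**Keywords:** Outlier detection, Non-stationary time series, Maximal residual, Extreme value theory

**MSC Class:** 62M10, 62G32, 60G70, 62L10

## 1 Introduction

A sensor stream is usually screened in two stages. A slowly changing signal is estimated from the recent past, and a reading is flagged if it lies too far from this estimate. When many readings are screened in a row, the probability of a false alarm is governed by the largest residual. Its behavior depends on the noise, which may be bounded, like rounding errors, or heavy-tailed, like impulsive interference.

Heinrichs, Bastian and Dette (2025), henceforth HBD, study this problem in the model
$$X_i=\mu(i/n)+\varepsilon_i+c_i,\qquad i\in\mathbb N, \tag{1}$$
where $\mu$ is smooth, $(\varepsilon_i)$ is stationary and $c_i\ne0$ marks an outlier. They remove $\mu$ by a one-sided Jackknife estimator with bandwidth $h_n$. Their main theorem states that the maximum of $n$ absolute residuals has the same generalized extreme value (GEV) limit as the maximum of $n$ absolute errors. Besides moment and mixing conditions, it requires
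$$h_n^3+\sqrt{\frac{|\log h_n|}{nh_n}}+\frac1{nh_n^{5/4}}=o(a_n), \tag{2}$$
where $a_n=n^{\gamma+o(1)}$ is the scale of the largest error.

Condition (2) forces $na_n^{7/3}\to\infty$, so it excludes uniform errors. The moment condition excludes the two Pareto laws simulated by HBD. Thus three of their five error distributions lie outside their theorem.

We give a limit theorem for all $\gamma$, under weaker assumptions. Subject to mixing, undersmoothing and non-degeneracy conditions, the result is as follows.

| Regime | Limit of the largest residual |
|---|---|
| $\gamma\ge0$, or $nh_na_n^2\to\infty$ | the GEV limit of the largest error |
| $\gamma<0$ and $nh_na_n^2\to c\in(0,\infty)$ | an explicit law outside the GEV family |
| $\gamma<0$ and $nh_na_n^2\to0$ | Gumbel, with new centering and scale |

In the last two regimes the estimation error is not negligible. The main step is to show that it can be replaced by a Gaussian process that is *independent of the errors*, although the estimator is computed from those same errors. We also show by example that a better prediction of the trend cannot restore the classical limit for $\gamma\le-3/7$.

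**Related Work** The closest result is Theorem 5 of HBD. The usual route from errors to residuals in extreme value theory is a uniform bound on the estimation error, see also Velthoen et al. (2019). Ivanov et al. (2015) obtain limit laws for extreme residuals of a minimax fit in a parametric linear model. Gumbel limits for the maximal deviation of a smoother go back to Bickel and Rosenblatt (1973). Heinrichs (2026a,b) uses such maximal deviations for retrospective and sequential inference on a trend. These results concern the estimation error alone. To our knowledge, its joint effect with extreme errors has not been determined in model (1).

Anderson and Turkman (1991) and Hsing (1995) prove asymptotic independence of one sum and one maximum of a mixing sequence. Our Proposition 14 is a result of this kind for a growing number of moving sums, and it remains accurate at their extremes. Davis (1982) describes the joint limits of maxima and minima that enter the critical regime. Optimal trend estimation under errors with a sharp endpoint is studied by Hall and Van Keilegom (2009) and Jirak et al. (2014). Our critical values combine inference from a fixed number of extremes (Weissman, 1978; Müller and Wang, 2017) with a convexity comparison in the spirit of Barlow and Proschan (1966).

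## 2 Methodology

### 2.1 The General Testing Problem

In model (1), we test $H_0^{(i)}:c_i=0$ as soon as $X_i$ is observed. Let $\hat\mu_h(t)$ be the intercept $b_0$ of the minimizer of
$$\sum_{i\in\mathbb N}\big(X_i-b_0-b_1(\tfrac in-t)\big)^2K\big(\tfrac{i-nt}{nh}\big).$$
Like HBD, we use the bias correction $\tilde\mu_n=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n}$ of Schucany and Sommers (1977). Throughout,
$$h_n\to0,\qquad m=nh_n\to\infty .$$
For $i>m$ we have $\tilde\mu_n(i/n)=\sum_jw_jX_{i-j}$, with deterministic weights that vanish for $j\notin[0,m]$. The statistic of interest is
$$M_n=\max_{k<i\le k+n}|X_i-\tilde\mu_n(i/n)|,\qquad m\le k=O(n).$$
We study it under the null hypothesis that $c_i=0$ for $k-m<i\le k+n$. Thus all smoothing windows are complete and uncontaminated, as is also needed in the proof of HBD. The restriction $k=O(n)$ can be dropped if $\mu''$ is bounded.

### 2.2 Mathematical Preliminaries

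Let $\alpha(j)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\varepsilon_i:i\le0)$ and $B\in\sigma(\varepsilon_i:i\ge j)$.

**Assumption 1.** $K$ is a probability density supported on $[-1,0]$ and Lipschitz on $(-1,0)$. The derivative $\mu''$ exists and is Lipschitz.

**Assumption 2.** The errors are strictly stationary and $\alpha(j)\to0$. The law of $|\varepsilon_0|$ is attracted to a GEV distribution $\mathcal G$ with index $\gamma$ and normalizing constants $a_n,b_n$. For some $x$ with $0<\mathcal G(x)<1$, the sequence $\mathbb P(\max_{i\le n}|\varepsilon_i|\le a_nx+b_n)$ converges.

By Leadbetter (1983), there is then an extremal index $\rho\in[0,1]$ with
$$\mathbb P\Big(\max_{i\le n}|\varepsilon_i|\le a_nx+b_n\Big)\to\mathcal G^\rho(x)\qquad\text{whenever }\mathcal G(x)>0. \tag{3}$$
We use the following standard facts (de Haan and Ferreira, 2006). The sequence $a_n$ is regularly varying with index $\gamma$. For $\gamma>0$ we may take $b_n=0$. For $\gamma\le0$, all moments of $\varepsilon_0$ are finite and $a_n/b_n\to0$. For $\gamma<0$, the upper endpoint $\omega$ of $|\varepsilon_0|$ is finite, and
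$$T(y)=\mathbb P(|\varepsilon_0|>\omega-y)$$
is regularly varying at $0$ with index $\beta=-1/\gamma$. In this case we normalize so that $b_n=\omega$, $nT(a_n)\to1$ and $\mathcal G(x)=\exp(-(-x)_+^\beta)$.

**Assumption 3** (imposed only if $\gamma\le0$). The errors are centered and $\alpha(j)=O(j^{-\nu})$ for some $\nu>2$. For some $c>0$ and all large $n$,
$$\max\{ma_n,\sqrt m\}\ge n^{1/\nu+c}. \tag{4}$$
Moreover,
$$h_n^3=o\big(a_n+(m\log n)^{-1/2}\big). \tag{5}$$

**Remark 4.**

1. If $h_n=n^{-\tau}$ with $1/7<\tau<1-2/\nu$, then (4) and (5) hold for every error distribution.
2. The hypotheses of HBD imply Assumptions 1–3. They require $\mathbb E|\varepsilon_0|^{4+\delta}<\infty$ and $\sum_j\alpha(j)^{1/6-1/\delta}<\infty$. This forces $\delta>6$ and, by monotonicity, $\alpha(j)=O(j^{-\nu})$ for some $\nu>6$. Condition (2) gives (5), $ma_n^2\to\infty$ and $m^5a_n^4/n\to\infty$. Multiplying the last two relations yields $(ma_n)^6/n\to\infty$, and hence (4). Their exact scaling identities for $a_n$ and $b_n$ are not needed.

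For $\gamma<0$, let $\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\varepsilon_0,\varepsilon_j)$. Let $(g_i)_{i\in\mathbb Z}$ be i.i.d. standard normal and independent of the errors. Define
$$s_n=\sigma\|w\|_2,\qquad Z_i=\frac1{\|w\|_2}\sum_jw_jg_{i-j},\qquad M_n^*=\max_{1\le i\le n}|\varepsilon_i-s_nZ_i|.$$
By Lemma 12 below, $s_n\sim\sigma\|K^*\|_2/\sqrt{nh_n}$, where $K^*$ is the equivalent Jackknife kernel.

In the critical regime, the interaction of the two tails matters. It is described by the function $\Lambda:\mathbb R^2\to[0,\infty)$ in
$$\mathbb P\Big(\max_{i\le n}\varepsilon_i\le\omega-a_ny_1,\ \max_{i\le n}(-\varepsilon_i)\le\omega-a_ny_2\Big)\to e^{-\Lambda(y_1,y_2)}. \tag{6}$$

### 2.3 Limit Laws and Critical Values

In the following, $Z$ is a standard normal variable.

**Theorem 5.** *Let Assumptions 1–3 and the null hypothesis hold.*

*(i) If $\gamma\ge0$ or $nh_na_n^2\to\infty$, then for all $x$ with $\mathcal G(x)>0$,*
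$$\mathbb P(M_n\le a_nx+b_n)\to\mathcal G^\rho(x).$$

*For the remaining statements, let $\gamma<0$, $\sigma>0$ and $\rho>0$.*

*(ii) Suppose that $s_n/a_n\to\lambda\in(0,\infty)$. Every subsequence has a further subsequence on which (6) holds for some $\Lambda$. Along any sequence on which (6) holds,*
$$\mathbb P(M_n\le\omega+a_nx)\to e^{-J(x)},\qquad J(x)=\mathbb E\,\Lambda(-x-\lambda Z,\,-x+\lambda Z),$$
*for all $x\in\mathbb R$. This limit is not a GEV distribution. For independent errors, the full sequence converges and $J(x)=\mathbb E(\lambda Z-x)_+^\beta$.*

*(iii) Suppose that $s_n/a_n\to\infty$, and let $\omega+s_nz_n$ be the $e^{-1}$-quantile of $M_n^*$. Then, for all $x\in\mathbb R$,*
$$\mathbb P\Big(M_n\le\omega+s_n\big(z_n+\tfrac x{z_n}\big)\Big)\to\exp(-e^{-x}),\qquad z_n^2\sim2\log\min\{h_n^{-1},\,nT(s_n)\}.$$

*(iv) The convergence in (i) holds if and only if $nh_na_n^2\to\infty$.*

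**Remark 6.**

1. By Remark 4, part (i) contains the theorem of HBD. For $\gamma>0$ it applies even if the errors have no mean.
2. If $\gamma<-3/7$, then (5) gives $ma_n^2=O(na_n^{7/3}+n^{6/7}a_n^2)\to0$. Hence every admissible bandwidth leads to case (iii).
3. In case (iii), a critical value of the form $b_n+O_{\mathbb P}(a_n)$ has a false alarm probability tending to one. This includes the exact quantiles of the largest error.

To construct a test, HBD assume that the GEV parameters of the largest error can be estimated, with accuracy $o_{\mathbb P}(a_n)$ for location and scale. Theorem 5 allows a calibration without this assumption. The reason is that $\log M_n$ is asymptotically Gumbel both for $\gamma\ge0$ and in case (iii).

Suppose that $X_1,\dots,X_n$ contain no outliers. Fix an integer $L\ge2$ and a level $\alpha\in(0,\frac12)$. Split $\{\lceil m\rceil+1,\dots,n\}$ into $L$ intervals whose lengths differ by at most one. Let $Y_j$ be the logarithm of the largest absolute residual in the $j$th interval. Write $Y_{\max}$ and $\bar Y$ for the maximum and the mean of $Y_1,\dots,Y_L$.

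For independent standard Gumbel variables $G_0,\dots,G_L$, define $G_{\max}$ and $\bar G$ in the same way from $G_1,\dots,G_L$. Let $\tau_\alpha>0$ solve
$$\mathbb P\big(G_0+\log L>G_{\max}+\tau_\alpha(G_{\max}-\bar G)\big)=\alpha .$$
The left side decreases continuously from $\frac12$ to $0$, so $\tau_\alpha$ is well defined. For $i>n$, we reject $H_0^{(i)}$ if
$$|X_i-\tilde\mu_n(i/n)|>\hat q_n:=\exp\{Y_{\max}+\tau_\alpha(Y_{\max}-\bar Y)\}. \tag{7}$$

**Corollary 7.** *Let Assumptions 1–3 hold with $\rho>0$, and with $\sigma>0$ if $\gamma<0$. In (i) and (ii), let $n\le k=O(n)$ and assume the null hypothesis.*

*(i) If $\gamma\ge0$ or $s_n/a_n\to\infty$, then $\mathbb P(M_n>\hat q_n)\to\alpha$.*

*(ii) If $\gamma<0$, and either $s_n/a_n\to0$ or the errors are independent, then $\limsup\mathbb P(M_n>\hat q_n)\le\alpha$.*

*(iii) Let $n<i=O(n)$ be the only outlier in $[i-m,i]$. It is detected with probability tending to one if $\gamma>0$ and $|c_i|/a_n\to\infty$. The same holds if $\gamma\le0$ and $\mathbb P(|c_i+\varepsilon_i|\ge(1+\delta)b_n)\to1$ for some $\delta>0$.*

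We make no claim about the level of (7) for dependent errors in the critical case (ii) of Theorem 5.

## 3 Examples and Sharpness

For independent errors, Theorem 5 covers all five distributions simulated by HBD. The normal, centered exponential and both Pareto laws fall under (i). The centered uniform law falls under (iii). There the largest error is $\omega-O_{\mathbb P}(1/n)$, whereas
$$M_n=\omega+(1+o_{\mathbb P}(1))\,\sigma\|K^*\|_2\sqrt{\frac{2|\log h_n|}{nh_n}} .$$
Within case (iii), the centering has a second transition at $\gamma=-1/2$.

**Proposition 8.** *In Theorem 5(iii), let the errors be independent and symmetric, with $T(y)\sim C_0y^\beta$ as $y\downarrow0$.*

*(a) If $\beta>2$, then $z_n$ may be replaced by*
$$\sqrt{2L_n}-\frac{(\beta+1)\log(2L_n)}{2\sqrt{2L_n}},\qquad L_n=\log\frac{C_0\Gamma(\beta+1)\,ns_n^\beta}{\sqrt{2\pi}} .$$

*(b) If $\beta<2$, then $z_n$ may be replaced by the $e^{-1}$-quantile of $\max_{i\le n}|Z_i|$, which does not depend on the error distribution.*

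For $\gamma<0$, the classical limit implies $\mathbb P(M_n>\omega)\to0$. The next result shows that this can fail for every method of predicting the trend. Let $\mathcal M$ be the class of functions with $|\mu''|\le1$ and $\mu''$ Lipschitz with constant $1$. Theorem 5 holds uniformly over $\mathcal M$, because $\mu$ enters its proof only through Lemma 12.

**Proposition 9.** *Let the errors be independent with density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$, where $0<\beta\le7/3$, and let all $c_i=0$. There is $c>0$ such that, for all large $n$, all $k$ and all estimators $\hat\mu_i=\hat\mu_i(X_1,\dots,X_{i-1})$,*
$$\sup_{\mu\in\mathcal M}\mathbb P\Big(\max_{k<i\le k+n}|X_i-\hat\mu_i|>1\Big)\ge c .$$

## 4 Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. We prove Theorem 5 for windows of any length $n'\sim tn$, with $t>0$ fixed. The normalizing constants stay the same, and each limiting distribution function is raised to the power $t$. Put
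$$D_i=\sum_jw_j\varepsilon_{i-j},\qquad M^\circ=\max_{1\le i\le n'}|\varepsilon_i-D_i|,\qquad M^*=\max_{1\le i\le n'}|\varepsilon_i-s_nZ_i|.$$
Given positive integers $\ell,\ell'$, let $d=\ell+\ell'$. The $b$th *period* $\{(b-1)d+1,\dots,bd\}$ consists of a *block* $I_b$ of length $\ell$, followed by a *gap* of length $\ell'$. We write $V_b^\pm=\max_{i\in I_b}(\pm\varepsilon_i)$.

The auxiliary results are proved in Sections 4.4 and 4.5, independently of Sections 4.1–4.3.

### 4.1 Proof of Theorem 5

By stationarity and Lemma 12, $M_n$ has the law of $M^\circ+O(h_n^3+h_n/n)$. If $\gamma\le0$, then (4) gives $m\ge n^{1/\nu}$ for large $n$. Since $h_n/n\le1/m$, it follows from (5) that
$$h_n^3+h_n/n=o\big(a_n+(m\log n)^{-1/2}\big). \tag{8}$$
By Lemma 10(c), relation (3) holds for $n'$ observations with limit $\mathcal G^{\rho t}$. Hence (i) follows whenever $\max_i|D_i|=o_{\mathbb P}(a_n)$ and $h_n^3+h_n/n=o(a_n)$.

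**Step 1: $\gamma>0$.** Fix $\delta>0$. Among the $O(n)$ errors involved, $O_{\mathbb P}(1)$ exceed $\delta a_n$ in modulus, and the largest is $O_{\mathbb P}(a_n)$. Since $|w_j|\le C/m$,
$$\max_i|D_i|\le C\delta a_n+O_{\mathbb P}(a_n/m).$$
As $\delta$ is arbitrary and $a_n\to\infty$, this proves (i).

**Step 2: reduction for $\gamma\le0$.** If $ma_n^2\ge n^c$ for some $c>0$, then Proposition 13 and (8) prove (i). This always applies for $\gamma=0$.

By passing to subsequences, we may therefore assume that $\gamma<0$ and $ma_n^2\le n^{o(1)}$. Then (4) gives
$$\sqrt m\ge n^{1/\nu+c} \tag{9}$$
for some $c>0$. By Proposition 14, we may replace $M^\circ$ by $M^*$, at the cost of shifting the threshold by $n^{-c}m^{-1/2}$ for some $c>0$.

We will use Potter's bound in the form
$$T(sy)\le Cy^{\beta+1}T(s)\qquad\text{for all }y\ge1\text{ and all small }s>0. \tag{10}$$
The usual restriction that $sy$ be small is unnecessary because $T\le1$.

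**Step 3: the rest of (i), and (ii).** Here $a_n\ge cm^{-1/2}$ and $s_n/a_n\to\lambda\in[0,\infty)$. Thus (8) and the shift from Step 2 are $o(a_n)$.

Let $\ell=\lfloor\sqrt m\,n^{-\eta}\rfloor$, $\ell'=\lfloor\ell n^{-\eta}\rfloor$ and $B=\lfloor n'/d\rfloor$. By (9), $n\alpha(\ell')\to0$ if $\eta>0$ is small. Define
$$\Lambda_n(y_1,y_2)=\frac n\ell\,\mathbb P\big(V_1^+>\omega-a_ny_1\ \text{ or }\ V_1^->\omega-a_ny_2\big).$$
These functions are nondecreasing in each argument. The union bound and (10) give
$$\Lambda_n(y)\le C(1+|y|)^{\beta+1}. \tag{11}$$
For fixed $y,y'$ and large $n$, the union bound also gives
$$|\Lambda_n(y)-\Lambda_n(y')|\le\sum_{j=1}^2n|T(a_ny_j)-T(a_ny_j')|,$$
and $nT(a_nu)\to u_+^\beta$ for each $u\in\mathbb R$. By a diagonal argument and monotonicity, every subsequence has a further subsequence on which $\Lambda_n$ converges locally uniformly to a continuous function. By Lemma 10(b), the convergence $\Lambda_n\to\Lambda$ is equivalent to (6). We work along such a sequence.

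By Lemma 10(c), the maximum in $M^*$ may be restricted to $I_1\cup\dots\cup I_B$. On $I_b$, replace $s_nZ_i$ by $s_nZ_{bd}$. By Lemma 12, the error is uniformly $O_{\mathbb P}(d\log n/m)=o_{\mathbb P}(a_n)$. Conditionally on $(g_i)$, the resulting maximum is at most $\omega+a_nx$ with probability
$$\prod_{b=1}^B\Big(1-\frac\ell n\,\zeta_b\Big)+O(B\alpha(\ell')),\qquad \zeta_b=\Lambda_n\Big(-x-\frac{s_n}{a_n}Z_{bd},\,-x+\frac{s_n}{a_n}Z_{bd}\Big).$$
By (11), $\mathbb E\zeta_b\to J(x)$ and $\mathbb E\zeta_b^2=O(1)$. The variables $\zeta_b$ and $\zeta_{b'}$ are independent if $|b-b'|d>m$. Hence $\frac\ell n\sum_b\zeta_b$ has variance $O(m/n)$ and converges in probability to $tJ(x)$. Also $\frac{\ell^2}{n^2}\sum_b\zeta_b^2\to0$ in probability. By bounded convergence,
$$\mathbb P(M_n\le\omega+a_nx)\to e^{-tJ(x)}.$$
The $o_{\mathbb P}(a_n)$ errors do not matter because $J$ is continuous.

By (3), $\Lambda(u,u)=\rho u_+^\beta$. For $\lambda=0$, every subsequential limit is therefore $\mathcal G^{\rho t}$, and (i) is proved.

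Now let $\lambda,\rho>0$. The function $\Lambda$ depends only on the positive parts of its arguments, and
$$\Lambda(u,u)\le\Lambda(u,0)+\Lambda(0,u)\le2\Lambda(u,u).$$
For $x\ge0$, at most one of $-x\pm\lambda Z$ is positive. By symmetry of $Z$,
$$\rho\,\mathbb E(\lambda Z-x)_+^\beta\le J(x)\le2\rho\,\mathbb E(\lambda Z-x)_+^\beta,\qquad x\ge0. \tag{12}$$
Moreover, $J(x)\ge\rho\,\mathbb E(-x-\lambda|Z|)_+^\beta\to\infty$ as $x\to-\infty$. Thus $e^{-J}$ is a distribution function with values in $(0,1)$, whose upper tail is lighter than any exponential. The only GEV laws with support $\mathbb R$ are Gumbel laws, so $e^{-J}$ is not GEV.

For independent errors, $\rho=1$ and $\Lambda(y_1,y_2)=\Lambda(y_1,0)+\Lambda(0,y_2)$. By symmetry of $Z$, every subsequence gives $J(x)=\mathbb E(\lambda Z-x)_+^\beta$. This proves (ii).

**Step 4: proof of (iii).** Write $s=s_n$ and
$$A_n=\min\{h_n^{-1},nT(s)\},\qquad\bar z=\sqrt{2\log A_n},\qquad r=\lceil m\bar z\rceil .$$
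Then $\bar z\to\infty$, $m=o(r)$ and $r=o(n)$. We have $\bar z^2\le2\log n$, and (10) gives $\bar z^2=O(\log(s/a_n))$. Therefore (8) and the shift from Step 2 are $o(s/\bar z)$, and it suffices to study $M^*$.

Put
$$W=\frac{\max_{i\le r}|\varepsilon_i-sZ_i|-\omega}{s},\qquad U=\frac{\omega-\max_{i\le r}|\varepsilon_i|}{s}\ge0,\qquad p(z)=\mathbb P(W>z).$$
Apply Lemma 10(b) with $\ell=r$ and $\ell'=\lceil2m\rceil$. Its mixing condition holds because $n\alpha(\lceil m\rceil)\to0$ by (9). Uniformly in $z$,
$$\mathbb P(M^*\le\omega+sz)=\exp\{-t\tfrac nrp(z)\}+o(1). \tag{13}$$

*The Gaussian part.* By Lemma 12,
$$\sum_j(w_{j+l}-w_j)^2\le\frac Cm\sum_j|w_{j+l}-w_j|\le\frac{C|l|}{m^2},$$
so that
$$\mathbb E(Z_i-Z_{i'})^2\le C|i-i'|/m. \tag{14}$$
Let $y_0$ be the median of $\max_{i\le r}|Z_i|$. By (14), the index set is covered by $1+C\bar z/u^2$ balls of radius $u$ in the $L^2$ metric. Dudley's entropy bound gives $y_0=O(\sqrt{\log\bar z})=o(\bar z)$.

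Condition on the errors and define
$$f(y)=\Phi^{-1}\big(\mathbb P(W+U\le y\mid\varepsilon)\big).$$
The variable $W+U$ is a convex function of $(g_i)$. By the inequality of Ehrhard (1983), $\Phi^{-1}$ composed with the distribution function of a convex function of a Gaussian vector is concave. So $f$ is concave. This use of Ehrhard's inequality is classical for Gaussian suprema (Lifshits, 1995).

Evaluating $W$ at the index of the largest $|\varepsilon_i|$ shows that $W+U$ is at least a standard normal variable. On the other hand, $W+U\le\max_{i\le r}|Z_i|$. This maximum is a 1-Lipschitz function of $(g_i)$, so Gaussian isoperimetry (Borell, 1975) gives $\mathbb P(\max_{i\le r}|Z_i|\le y)\ge\Phi(y-y_0)$ for $y\ge y_0$. Together,
$$y-y_0\le f(y)\le y,\qquad y\ge y_0. \tag{15}$$
By concavity and (15), for $y>y_0$ every chord of $f$ on $[y,\infty)$ has slope between $1$ and $y/(y-y_0)$.

Fix $x$ and let $z\sim\bar z$. Uniformly in the errors and in $y\in[z,z+y_0+2]$, we obtain
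$$f(y)\sim z,\qquad f(y+x/z)=f(y)+(x+o(1))/z .$$
With $\bar\Phi=1-\Phi$, Mills' ratio yields, with the same uniformity,
$$\frac{\bar\Phi(f(y+x/z))}{\bar\Phi(f(y))}\to e^{-x}. \tag{16}$$

*The distance to the endpoint.* Let $\pi_n=\min\{1,rT(s)\}$. We claim that
$$\mathbb P(U<1)\ge c\pi_n,\qquad\mathbb P(U<y)\le C\pi_ny^{\beta+1}\quad(y\ge1). \tag{17}$$
The second bound follows from (10) and the union bound. For the first, let $N=\lceil1/T(s)\rceil$. Regular variation gives $a_N\sim s$, so by (3),
$$\mathbb P\Big(\max_{i\le N}|\varepsilon_i|>\omega-s\Big)\to1-e^{-\rho}>0 .$$
Cover $\{1,\dots,N\}$ by $\lceil N/r\rceil$ intervals of length $r$ and apply the union bound. This proves (17).

*Combining the two parts.* We have $p(z)=\mathbb E\,\bar\Phi(f(z+U))$. Let $z\ge y_0$. By (15) and (17),
$$p(z)\ge c\pi_n\bar\Phi(z+1). \tag{18}$$
For $y\ge0$, the same two relations give
$$\begin{aligned}\mathbb E\big[\bar\Phi(f(z+U));\,U\ge y\big]&\le\sum_{j\ge0}\mathbb P(U<y+j+1)\,\bar\Phi(z-y_0+y+j)\\&\le C\pi_n(1+y)^{\beta+1}e^{-(z-y_0+y)^2/2}.\end{aligned} \tag{19}$$
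Note that $A_n/(2\bar z)\le\frac nr\pi_n\le A_n$. Hence (18) and (19) with $y=0$ show that, for each fixed $u>0$,
$$\log\big(\tfrac nrp(u\bar z)\big)=(1-u^2+o(1))\,\bar z^2/2 .$$
Since $p$ is continuous and decreasing, there is $z_n'\sim\bar z$ with $\frac nrp(z_n')=1$.

Now take $y=y_0+2$ in (19). For $z\sim\bar z$, the ratio of the bound (19) to the bound (18) is $O(z^{\beta+2}e^{-z})\to0$. So the event $\{U\ge y_0+2\}$ contributes a vanishing fraction of both $p(z_n')$ and $p(z_n'+x/z_n')$. On its complement, (16) applies. Therefore
$$\tfrac nr\,p(z_n'+x/z_n')\to e^{-x}.$$
By (13), this proves (iii) with $z_n'$ in place of $z_n$. Convergence of quantiles for $t=1$ gives $z_n=z_n'+o(1/\bar z)$, and (iii) follows.

**Step 5: proof of (iv).** Sufficiency is (i). If $ma_n^2\not\to\infty$, then (ii) or (iii) applies along a subsequence. Along it, $\mathbb P(M_n\le\omega)$ tends to $e^{-J(0)}$ or to $0$. By (12), both values are smaller than $\mathcal G^\rho(0)=1$. ∎

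### 4.2 Proof of Corollary 7

We first show that the maxima over the $L$ training intervals and the monitored window are asymptotically independent. Delete the first $\lceil2m\rceil$ indices of each interval. By Section 4.1, the marginal limits are unchanged. The shortened maxima are no larger than the original ones, so each event of the form {normalized maximum $\le x$} changes by a set of vanishing probability. The shortened maxima depend on sets of errors that are at least $m$ apart, and $\alpha(\lceil m\rceil)\to0$. This proves the claim.

Next we take logarithms. For $\gamma>0$, the Fréchet limit becomes a Gumbel limit. For $\gamma\le0$, the ratio of scale to centering tends to zero in each case of Theorem 5, so the type of the limit is unchanged. In all cases, after a common affine normalization, the logarithm of a maximum over about $tn$ indices has a limit of the form $e^{-tJ(x)}$. This is the law of $\varphi(G_0+\log t)$, where $\varphi$ is the inverse of $-\log J$.

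Put $\psi(u)=\varphi(u-\log L)$. Rule (7) is invariant under increasing affine maps of the logarithms. Hence $\mathbb P(M_n>\hat q_n)$ converges to
$$\mathbb P\Big(\psi(G_0+\log L)-\psi(G_{\max})>\frac{\tau_\alpha}L\sum_{j=1}^L\big(\psi(G_{\max})-\psi(G_j)\big)\Big). \tag{20}$$

(i) Here $\psi$ is affine, so (20) equals $\alpha$.

(ii) By passing to subsequences and using (i), it remains to treat $J(x)=\rho(-x)_+^\beta$ and $J(x)=\mathbb E(\lambda Z-x)_+^\beta$. Both are log-concave, the second as a convolution of log-concave functions (Prékopa, 1973). Thus $\psi$ is concave and strictly increasing.

Let $a>0$ be the slope of a supporting line of $\psi$ at $G_{\max}$. The left side of the inequality in (20) is at most $a(G_0+\log L-G_{\max})$. The right side is at least $a\tau_\alpha(G_{\max}-\bar G)$. So (20) is at most $\alpha$.

(iii) The residual at time $i$ equals $(1-w_0)(c_i+\varepsilon_i)+w_0\varepsilon_i-D_i+o(1)$, and $w_0\to0$. For $\gamma>0$, we have $D_i=o_{\mathbb P}(a_n)$ and $\hat q_n=O_{\mathbb P}(a_n)$. For $\gamma\le0$, the covariances are absolutely summable, so $D_i=o_{\mathbb P}(1)$. Further, $\hat q_n/b_n\to1$ in probability and $b_n$ is bounded away from zero. The claim follows in both cases. ∎

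### 4.3 Proofs of Propositions 8 and 9

**Proof of Proposition 8.** We use the notation of Step 4.

(a) The event $\max_{i\le r}|Z_i|>\log n$ has probability smaller than any power of $1/n$. Outside it, and given $(g_i)$, the events $\{|\varepsilon_i-sZ_i|>\omega+sz\}$ are independent. For $z\ge0$, their probabilities sum to at most $rT(s\log n)$, which tends to zero because $\beta>2$. Let $\phi$ be the standard normal density. For $z\sim\bar z$, symmetry of $Z_1$ gives
$$\tfrac nrp(z)=(1+o(1))\,n\int_0^\infty T(sy)\phi(z+y)\,dy+o(1).$$
Substituting $y=u/z$ and using dominated convergence, the integral is asymptotic to $C_0\Gamma(\beta+1)s^\beta z^{-\beta-1}\phi(z)$. For the stated value of $z$ we obtain $\frac nrp(z)\to1$. By Step 4, $z=z_n+o(1/\bar z)$.

(b) Clearly $M_n^*\le\omega+s\max_{i\le n}|Z_i|$. Let $i^*$ be an index at which $|Z_i|$ is maximal, and fix $u\in(\beta/2,1)$. Then $m^uT(s/\log n)\to\infty$, and the errors are independent of $(Z_i)$. So, with probability tending to one, some $i\in\{1,\dots,n\}$ with $|i-i^*|\le m^u$ satisfies $-\operatorname{sign}(Z_{i^*})\varepsilon_i>\omega-s/\log n$.

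By (14) and a union bound over pairs of indices, $|Z_i-Z_{i^*}|=O_{\mathbb P}(\sqrt{m^{u-1}\log n})$. Thus $M_n^*=\omega+s\max_{i\le n}|Z_i|+o_{\mathbb P}(s/\bar z)$, and convergence of quantiles proves the claim. ∎

**Proof of Proposition 9.** We use a sequential version of the standard argument with random bumps (Tsybakov, 2009, Chapter 2). Put $\delta=n^{-1/\beta}$ and $N=\lceil n\delta^{1/3}\rceil$. The window contains $\lfloor n/(3N)\rfloor$ consecutive stretches of length $3N$. Take a smooth function $\psi:\mathbb R\to[0,1]$ that is supported on $[0,1]$ and equals $1$ on $[\frac13,\frac23]$. For independent fair signs $\xi_b$, one for each stretch, let
$$\mu(x)=c_0\delta\sum_b\xi_b\,\psi\Big(\frac{nx-k}{3N}-b+1\Big).$$
This function lies in $\mathcal M$ if $c_0>0$ is small.

The squared Hellinger distance between the error law and its shift by a small $u>0$ is at most
$$C\Big(u^\beta+u^2\int_u^1y^{\beta-3}\,dy\Big).$$
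The first term covers the points within $2u$ of $\pm1$. The second follows elsewhere by differentiating the square root of the density. For $u\le2c_0\delta$, the bound is $O(\delta^2)$ if $\beta>2$, and $O(\log n/n)$ if $\beta\le2$. Since $\beta\le7/3$, it is both $o(1)$ and $O(1/N)$.

Fix a stretch and condition on all earlier observations. They are independent of its sign. For an index $i$ in the stretch, let $f_\pm$ be the two possible joint densities of the observations in the stretch before $i$. Their Hellinger affinity is bounded below, so $\int\min(f_+,f_-)\ge c_1>0$.

Call $|X_i-\hat\mu_i|>1$ an alarm, and let $P$ be the conditional probability of an alarm in the stretch. Let $i$ lie in the middle third. Whatever the value of $\hat\mu_i$, one of the two signs gives $|\hat\mu_i-\mu(i/n)|\ge c_0\delta$. For that sign, an alarm at $i$ has probability at least $\mathbb P(\varepsilon_0>1-c_0\delta)\ge c_2/n$.

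Let $E$ be the event that the stretch has no alarm before $i$. The first alarm of the stretch occurs at $i$ with probability at least
$$\frac{c_2}{2n}\int_E\min(f_+,f_-)\ge\frac{c_2}{2n}(c_1-P).$$
Summing over $N$ such indices gives $P\ge\frac{c_2N}{2n}(c_1-P)$, so $P\ge cN/n$. The probability of no alarm in any stretch is thus at most $(1-cN/n)^{\lfloor n/(3N)\rfloor}$, which tends to $e^{-c/3}<1$. Since this bounds an average over the signs, it also holds for one choice of them. ∎

### 4.4 Blocking and Coupling

The first lemma is a version of the classical blocking argument (Leadbetter, 1983; O'Brien, 1987).

**Lemma 10.** *Let $(E_i)_{i\in\mathbb Z}$ be a stationary sequence of events, which may depend on $n$, with mixing coefficients $\tilde\alpha$. Let $Q(N)$ be the probability that none of $E_1,\dots,E_N$ occurs. Let $Q_B$ be the probability that none occurs on $I_1\cup\dots\cup I_B$.*

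*(a) $Q(Bd)\le Q_B\le Q((B-1)d)+\ell'/d$.*

*(b) If $\ell'=o(\ell)$, $\ell=o(n)$ and $\frac n\ell\tilde\alpha(\ell')\to0$, then $Q(n')=\exp\{-t\frac n\ell(1-Q(\ell))\}+o(1)$.*

*(c) Suppose that $\alpha(j)\to0$ and that $E_i$ is determined by $(\varepsilon_j,g_j)_{i-m\le j\le i}$. Then $Q(n')=Q(n)^t+o(1)$. Moreover, $Q_{\lfloor n'/d\rfloor}=Q(n')+o(1)$ whenever $\ell'=o(\ell)$ and $\ell=o(n)$.*

**Proof.** (a) The first inequality is obvious. For the second, consider the first index in $\{1,\dots,(B-1)d\}$ at which an event occurs. Each integer lies in a gap for exactly $\ell'$ of the $d$ translates of the block pattern. Hence, for some translate, the probability that this index exists and lies in a gap is at most $\ell'/d$. The interval meets at most $B$ blocks of that translate. By stationarity, $1-Q((B-1)d)\le\ell'/d+1-Q_B$.

(b) Let $B=\lfloor n'/d\rfloor\sim tn/\ell$. By (a), $Q_{B+2}-\ell'/d\le Q(n')\le Q_B$. By mixing, $|Q_B-Q(\ell)^B|\le B\tilde\alpha(\ell')$, and likewise for $B+2$. Finally, $(1-p)^B-e^{-tnp/\ell}\to0$ uniformly in $p\in[0,1]$, and likewise for $B+2$.

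(c) Conditioning on $(g_i)$ shows that the sequence $(\varepsilon_i,g_i)$ has mixing coefficients $\alpha(j)$ for $j\ge1$. Hence $\tilde\alpha(\lceil2m\rceil)\le\alpha(\lceil m\rceil)$. Part (b) applies with gaps of length $\lceil2m\rceil$ and blocks of length $\lceil n(h_n+\alpha(\lceil m\rceil))^{1/2}\rceil$. This gives the first claim. The second follows from the first and (a). ∎

The next lemma is the coupling of Berbee (1979), applied to a discretization.

**Lemma 11.** *Let $\xi_1,\dots,\xi_B$ be identically distributed random vectors, determined by the errors on successive intervals that are at least $\ell'$ apart. Let $F$ be a measurable map with at most $R$ values. On an extended probability space, there are independent copies $\hat\xi_1,\dots,\hat\xi_B$ of $\xi_1$ with*
$$\mathbb P\big(F(\xi_b)\ne F(\hat\xi_b)\text{ for some }b\big)\le BR\,\alpha(\ell').$$

**Proof.** For each value $y$,
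$$\mathbb E\big|\mathbb P(F(\xi_b)=y\mid\xi_1,\dots,\xi_{b-1})-\mathbb P(F(\xi_b)=y)\big|\le2\alpha(\ell').$$
Summing over $y$ and $b$ shows that the law of $(F(\xi_b))_b$ is within total variation distance $BR\alpha(\ell')$ of the product of its marginals. Take a maximal coupling of these two laws. Then draw the $\hat\xi_b$ independently from the conditional law of $\xi_1$ given the coupled values of $F$. ∎

### 4.5 Jackknife Estimation

Let $\kappa_l=\int x^lK(x)\,dx$ and
$$\bar K(x)=\frac{\kappa_2-\kappa_1x}{\kappa_0\kappa_2-\kappa_1^2}K(x),\qquad K^*(x)=2\sqrt2\,\bar K(\sqrt2x)-\bar K(x).$$
Since $\int K^*=1$, we have $\|K^*\|_2>0$. The bias calculation below follows HBD.

**Lemma 12.** *Under Assumption 1,*
$$\max_j|w_j|+\sum_{j\in\mathbb Z}|w_{j+1}-w_j|\le\frac Cm,\qquad m\|w\|_2^2\to\|K^*\|_2^2 .$$
*Moreover, $\sum_jw_j\mu(\frac{i-j}n)-\mu(\frac in)=O(h_n^3+h_n/n)$ uniformly for $m<i=O(n)$.*

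**Proof.** Put $x_j=-j/m$ and $\Sigma_l=m^{-1}\sum_jx_j^lK(x_j)$. The kernel has bounded variation, so $\Sigma_l=\kappa_l+O(1/m)$. The weights of $\hat\mu_{h_n}$ are
$$\frac1m\,\frac{\Sigma_2-\Sigma_1x_j}{\Sigma_0\Sigma_2-\Sigma_1^2}K(x_j)=\frac{\bar K(x_j)}m+O(m^{-2}).$$
Thus $w_j=K^*(x_j)/m+O(m^{-2})$ for $0\le j\le m$, which gives the first two claims.

The weights of $\hat\mu_{h_n}$ reproduce linear functions. Applied to $(j/n)^2$, they give $h_n^2(c_K+O(1/m))$, where $c_K$ depends only on $K$. The Jackknife cancels the term $h_n^2c_K$. A Taylor expansion with remainder $O(h_n^3)$ completes the proof. ∎

We record two consequences. For a period length $d\le m$, put $v_j=w_{jd}$ and $(v*\xi)_b=\sum_jv_j\xi_{b-j}$. Then $\sum_j|v_j|\le C/d$ and $\sum_j|v_{j+1}-v_j|\le C/m$.

First, let $|x_l|\le A$, and let $\bar x_b$ be the sum of the $x_l$ over period $b$. For $i$ in period $b$,
$$\Big|\sum_jw_jx_{i-j}-(v*\bar x)_b\Big|\le\frac{CAd}m. \tag{21}$$
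Indeed, the index of each weight moves by less than $d$, and $w$ has total variation at most $C/m$.

Second, let the $\xi_b$ be independent and centered, with $|\xi_b|\le A$ and variance at most $\varsigma^2$. Bernstein's inequality and a union bound over $O(n)$ indices give
$$\max_b|(v*\xi)_b|=O_{\mathbb P}\Big(\varsigma\sqrt{\frac{\log n}{md}}+\frac{A\log n}m\Big). \tag{22}$$
For Gaussian $\xi_b$, the bound holds without the second term.

**Proposition 13.** *Let Assumptions 1–3 hold with $\gamma\le0$, and let $ma_n^2\ge n^c$ for some $c>0$. Then $\max_{i\le n'}|D_i|=o_{\mathbb P}(a_n)$.*

**Proof.** Let $\theta=n^\eta$ with $\eta>0$ small. All moments are finite. So, with probability tending to one, none of the errors involved exceeds $\theta$ in modulus. Also, the mean of $\varepsilon_01\{|\varepsilon_0|\le\theta\}$ is smaller than any power of $1/n$. We may therefore replace the errors by their truncated and centered versions, which are bounded by $2\theta$.

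Take periods of length $d=\lfloor ma_n/\theta^2\rfloor$. The error in (21) is $O(a_n/\theta)$. Round the period sums to a grid of mesh $da_n/\theta$. They then take $O(\theta^2/a_n)$ values, and rounding changes their convolution with $v$ by $O(a_n/\theta)$.

Apply Lemma 11 separately to the odd and the even periods. The failure probability is
$$O\Big(\frac nd\,\frac{\theta^2}{a_n}\,d^{-\nu}\Big)=O\big(n\,\theta^{4+2\nu}(ma_n)^{-\nu}\big).$$
Since $ma_n\ge\sqrt m$, this tends to zero by (4) if $\eta$ is small.

The period sums are bounded by $2\theta d$. Their variance is $O(\theta^2d)$, because $\sum_j\alpha(j)<\infty$. By (22), each parity contributes
$$O_{\mathbb P}\big(\theta\sqrt{\log n/m}+a_n\theta^{-1}\log n\big),$$
which is $o_{\mathbb P}(a_n)$ for small $\eta$. ∎

The last proposition separates the estimation error from the errors. It uses no extreme value assumption.

**Proposition 14.** *Let Assumption 1 hold. Let the errors be strictly stationary, centered and bounded by $\omega$, with $\alpha(j)=O(j^{-\nu})$ for some $\nu>2$, and assume (9). Then there is $c'>0$ such that, with $\delta_n=n^{-c'}m^{-1/2}$ and for every real sequence $u_n$,*
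$$\mathbb P(M^*\le u_n-\delta_n)-o(1)\le\mathbb P(M^\circ\le u_n)\le\mathbb P(M^*\le u_n+\delta_n)+o(1).$$

**Proof.** Let $\theta=n^\eta$ and
$$\ell=\lfloor\sqrt m/\theta^3\rfloor,\qquad\ell'=\lfloor\ell/\theta\rfloor,\qquad B=\lfloor n'/d\rfloor .$$
By (9), we can choose $\eta>0$ so small that $n\theta^8(\sqrt m/\theta^4)^{-\nu}\to0$. In particular, $\ell'\to\infty$. Call a quantity *negligible* if it is $O_{\mathbb P}(\theta^{-1/5}m^{-1/2})$, uniformly in its index, and write $\approx$ for equality up to such a quantity. Define
$$\Psi(V,\xi)=\max_{1\le b\le B}\max\big\{V_b^+-(v*\xi)_b,\ V_b^-+(v*\xi)_b\big\}.$$
This function is 1-Lipschitz in $V$ and in $v*\xi$ for the maximum norm. It involves the $O(n/\ell)$ periods with $1-m/d\le b\le B$.

*Step 1: passing to blocks.* By Lemma 10(c), restricting $M^\circ$ and $M^*$ to $I_1\cup\dots\cup I_B$ changes their distribution functions by $o(1)$, uniformly. We keep the same names for the restricted maxima.

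Let $S_b$ and $S_b'$ be the sums of the errors over block $b$ and gap $b$. Let $\sqrt d\,N_b$ be the sum of the $g_i$ over period $b$. By (21),
$$M^\circ\approx\Psi(V,S+S'),\qquad M^*\approx\Psi(V,\sigma\sqrt d\,N).$$
The errors are bounded and $\sum_jj\alpha(j)<\infty$. Under these conditions,
$$\operatorname{Var}S_b=\sigma^2\ell+O(1),\qquad\operatorname{Var}S_b'=O(\ell'),\qquad\mathbb ES_b^4=O(\ell^2). \tag{23}$$
The first two relations follow from $|\operatorname{Cov}(\varepsilon_0,\varepsilon_j)|\le4\omega^2\alpha(j)$. The third is due to Yokoyama (1980).

*Step 2: independence between blocks.* Let $\chi$ be the projection onto $[u_n-\theta/\sqrt m,\,u_n+\theta/\sqrt m]$. Let $\chi_2$ be the projection onto the concentric interval of twice the length. If $\max_b|(v*\xi)_b|\le\theta/\sqrt m$, then
$$\chi(\Psi(V,\xi))=\chi(\Psi(\chi_2(V),\xi)). \tag{24}$$

Round $\chi_2(V_b^\pm)$ to mesh $1/(\theta\sqrt m)$, and $S_b$ to mesh $\ell/(\theta\sqrt m)$. Changes of these sizes have a negligible effect on $\Psi$. The rounded triple takes $O(\theta^5\sqrt m)$ values. Lemma 11 gives i.i.d. copies $(\hat S_b,\hat V_b^+,\hat V_b^-)$ of $(S_1,V_1^+,V_1^-)$ with the same rounded values as the original triples, except on an event of probability
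$$O\big(\tfrac n\ell\,\theta^5\sqrt m\,\alpha(\ell')\big)=O\big(n\theta^8\alpha(\ell')\big)=o(1).$$
We carry out this coupling independently of $(g_i)$.

Couple the gap sums separately in the same way. Then (22) and (23) show that $v*S'$ is negligible. They also show that $v*\hat S$ and $\sigma\sqrt d\,(v*N)$ are uniformly $O_{\mathbb P}(\sqrt{\log n/m})$. So (24) applies with probability tending to one, and
$$\chi(M^\circ)\approx\chi(\Psi(\hat V,\hat S)),\qquad\chi(M^*)\approx\chi(\Psi(\hat V,\sigma\sqrt d\,N)). \tag{25}$$

*Step 3: only rare block maxima matter.* Choose numbers $q^\pm$ with
$$\mathbb P(V_1^\pm>q^\pm)\le1/\theta\le\mathbb P(V_1^\pm\ge q^\pm),$$
and put $\tilde V_b^\pm=\max\{\hat V_b^\pm,q^\pm\}$. With probability at least $1-2Be^{-\theta}$, every run of $\lceil\theta^2\rceil$ consecutive indices in $\{1,\dots,B\}$ contains, for each sign, an index $b'$ with $\hat V_{b'}^\pm\ge q^\pm$.

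If $\max_b|\xi_b|=O_{\mathbb P}(\ell)$, then $v*\xi$ varies along such a run by $O_{\mathbb P}(\theta^2\ell/m)$, which is negligible. So each new term $q^\pm\mp(v*\xi)_b$ exceeds some old term by at most a negligible amount. Therefore $\Psi(\tilde V,\xi)\approx\Psi(\hat V,\xi)$. This applies to both sequences $\xi$ in (25), and we may replace $\hat V$ by $\tilde V$ there.

*Step 4: independence within blocks.* Let
$$E_b=\{\hat V_b^+>q^+\}\cup\{\hat V_b^->q^-\},\qquad\text{so that }\ \mathbb P(E_b)\le2/\theta .$$
On $E_b^c$, put $\tilde S_b=\hat S_b$. On $E_b$, let $\tilde S_b$ be a fresh independent draw from the conditional law of $\hat S_b$ given $E_b^c$. The pair $\tilde V_b$ equals the constant $(q^+,q^-)$ exactly on $E_b^c$. Hence the conditional law of $\tilde S_b$ given $\tilde V_b$ does not depend on $\tilde V_b$. It follows that the sequences $\tilde S$ and $\tilde V$ are independent.

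The differences $\Delta_b=\hat S_b-\tilde S_b$ are i.i.d. and bounded by $2\omega\ell$. By (23),
$$\mathbb E\Delta_b^2\le2\big(\mathbb E\hat S_b^4\;\mathbb P(E_b)\big)^{1/2}+2\,\mathbb P(E_b)\,\mathbb E[\hat S_b^2\mid E_b^c]\le C\ell\theta^{-1/2}.$$
Since $\hat S_b$ is centered,
$$\hat S_b=(\tilde S_b-\mathbb E\tilde S_b)+(\Delta_b-\mathbb E\Delta_b).$$
By (22), the convolution of the second term with $v$ is negligible. Moreover, by (23) and the triangle inequality, the standard deviation $\tilde\sigma$ of $\tilde S_b$ satisfies
$$|\tilde\sigma-\sigma\sqrt d|\le C\sqrt\ell\,\theta^{-1/4}. \tag{26}$$

*Step 5: Gaussian approximation.* We use the following theorem of Sakhanenko (1985). For $p>2$, independent centered variables $\xi_b$ can be coupled with independent centered normal variables $\xi_b'$ of the same variances so that
$$\mathbb E\max_j\Big|\sum_{b\le j}(\xi_b-\xi_b')\Big|^p\le C_p\sum_b\mathbb E|\xi_b|^p .$$
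Apply it to $\tilde S_b-\mathbb E\tilde S_b$, with $p>\max\{2,1/\eta\}$. We obtain i.i.d. standard normal variables $\tilde N_b$ such that the partial sums of $\tilde S_b-\mathbb E\tilde S_b-\tilde\sigma\tilde N_b$ are uniformly $O_{\mathbb P}(\ell\theta)$. We construct $\tilde N$ from $\tilde S$ and fresh randomness only, so it is independent of $\tilde V$.

By summation by parts, the effect on the convolution with $v$ is $O_{\mathbb P}(\ell\theta/m)$, which is negligible. By (22) and (26), replacing $\tilde\sigma$ by $\sigma\sqrt d$ also has a negligible effect. Altogether,
$$\chi(M^\circ)\approx\chi(\Psi(\tilde V,\sigma\sqrt d\,\tilde N)),\qquad\chi(M^*)\approx\chi(\Psi(\tilde V,\sigma\sqrt d\,N)).$$
The two right-hand sides have the same distribution. For $|u-u_n|<\theta/\sqrt m$, the conditions $\chi(y)\le u$ and $y\le u$ are equivalent. The proposition follows with $\delta_n=\theta^{-1/6}m^{-1/2}$. ∎
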